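\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{Convergence Rate for Radau $hp$ Collocation under\\
Quadratic Growth with a Subanalytic Control Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper and lower bounds are obtained for the sup-norm error of Radau $hp$
collocation in control constrained problems with a continuous optimal
control. Neither convexity of the Hamiltonian nor coercivity of the second
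variation is required. Instead, the objective is assumed to grow
quadratically in $L^2$, and the control set is assumed to be closed and
subanalytic (for example, semialgebraic); it may be nonconvex. The mesh and
the degrees are arbitrary, provided the largest ratio $\theta$ of mesh width
to degree is small. If the optimal control and the control gradient of the
Hamiltonian have Taylor expansions of order $\nu$ almost everywhere, then
the error in some discrete local minimizer lies between constant multiples
of $\delta$ and $\delta+\theta^\nu$, where $\delta$ is a quadrature residual
of the optimal state and costate. The term $\theta^\nu$ is absent when these
two functions are piecewise analytic, and also for any closed convex control
set under coercivity. For sufficiently regular solutions whose breakpoints
are mesh points, the bounds give the optimal order $h^N$ with $N$ collocation
points per interval, the order $N^{1-\eta}$ for a state and costate with
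$\eta$ derivatives, and exponential convergence in the analytic case. The
first two rates improve those of Hager, Hou, Mohapatra, Rao, and Wang by the
factors $h$ and $N^{-1/2}$. Examples show that neither quadratic growth nor
subanalyticity can simply be omitted, even for convex control sets.
\end{abstract}

\section{Introduction}\label{intro}
This paper bounds, from above and from below, the error in Radau $hp$
collocation for the control problem
\begin{equation}\label{P}
\left.\begin{array}{cl}
\mbox{minimize}& C(x(1))\\
\mbox{subject to}& \dot x(t)=f(x(t),u(t)),\quad u(t)\in\C U,\quad t\in[0,1],\\
& x(0)=x_0.
\end{array}\right\}
\end{equation}
Here $x(t)\in\R^n$, the set $\C U\subset\R^m$ is closed, and controls are
bounded and measurable. The objective, regarded as a function of the
control, is written $J(u)$.

Choose a mesh $0=t_0<\dots<t_K=1$ and degrees $N_k\ge1$, and put
\[
I_k=[t_{k-1},t_k],\qquad h_k=(t_k-t_{k-1})/2,\qquad \theta=\max_k h_k/N_k .
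\]
The discretization is \emph{uniform} if $h_k=h$ and $N_k=N$ for all $k$.
The $N$ Radau points $-1<\tau_1<\dots<\tau_N=1$ are the zeros of
$P_N-P_{N-1}$, where $P_N$ is the Legendre polynomial. Their quadrature
weights $\omega_i$ are positive, and the rule is exact in degree $2N-2$.
Mapping $N_k$ Radau points affinely to each $I_k$ produces collocation points
$s_1<\dots<s_M=1$, with weights $w_j$ of the form $h_k\omega_i$ that sum to
one. The discrete problem is
\begin{equation}\label{D}
\left.\begin{array}{cl}
\mbox{minimize}& C(x(1))\\
\mbox{subject to}& \dot x(s_j)=f(x(s_j),U_j),\quad U_j\in\C U,\quad 1\le j\le M,\\
& x(0)=x_0,
\end{array}\right\}
\end{equation}
where $x$ is continuous and is a polynomial of degree at most $N_k$ on $I_k$.
Derivatives at mesh points are taken from the left.

Let $H(x,u,\lambda)=\lambda\tr f(x,u)$. As in \cite{HHMRW}, the discrete
costate $\lambda$ is a polynomial of degree at most $N_k-1$ on each
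$(t_{k-1},t_k]$, and the optimality conditions for \eqref{D} read
\begin{align}
\dot\lambda(s_j)&=-\nabla_xH(x(s_j),U_j,\lambda(s_j))
+\frac{\lambda(s_j)-\lambda(s_j^+)}{w_j},\qquad
\lambda(1^+):=\nabla C(x(1)),\label{dcostate}\\
N_{\C U}(U_j)&\ni-\nabla_uH(x(s_j),U_j,\lambda(s_j)).\label{dmin}
\end{align}
The jump term in \eqref{dcostate} vanishes unless $s_j$ is a mesh point. The
cone $N_{\C U}(u)$ consists of those $z$ for which
$z\tr(v-u)\le O(|v-u|^2)$ as $v\to u$ in $\C U$. This is the proximal normal
cone; for convex $\C U$ it is the usual normal cone.

The closest earlier result is due to Hager, Hou, Mohapatra, Rao, and Wang
\cite[Thm.~1.1]{HHMRW}. They consider uniform discretizations, a convex
$\C U$ with nonempty interior, and an optimal state $x^*$ and costate
$\lambda^*$ in the piecewise Sobolev space $\C{PH}^\eta$, $\eta\ge2$. For
large $N$, or for small $h$ and $N\ge2$, they bound the sup-norm error by
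\begin{equation}\label{old}
h^{p-1}(c/N)^{p-1}|x^*|_{\C{PH}^p}+h^{q-1}(c/N)^{q-3/2}|\lambda^*|_{\C{PH}^q},
\end{equation}
where $p=\min(\eta,N+1)$ and $q=\min(\eta,N)$. They assume that $\nabla^2C$
and $\nabla^2_{(x,u)}H$ are positive definite along the solution, that
$h\nabla_xf$ is small, and that a certain integration matrix obeys a norm
bound. Bounds for such matrices were then established by Chen, Du, Hager,
and Yang \cite{CDHY}. Gauss collocation on one interval is analyzed under
similar hypotheses in \cite{HLMRW}, where it is left open whether pointwise
convexity can be relaxed to the coercivity condition of Dontchev and Hager
\cite{DH}.

For methods of fixed degree, high-order estimates without inequality
constraints appear in \cite{Hager00,KB}. With control constraints and
coercivity, second-order Runge--Kutta schemes are treated in \cite{DHV}, and
discontinuous Galerkin schemes with exact integration in \cite{CC}.
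Second-order conditions weaker than coercivity yield strong metric
subregularity of the optimality system \cite{OV}, a property that has been
used to obtain first-order estimates for Euler's method \cite{CDK}. The goal
here is to reach arbitrary order, uniformly in the mesh and the degrees,
starting from growth of the objective.

We make one standing assumption.

\medskip\noindent{\bf Smoothness.}
The pair $(x^*,u^*)$ is feasible in \eqref{P} and $u^*$ is continuous. The
functions $f$ and $C$ have Lipschitz continuous second derivatives near
$\{(x^*(t),u^*(t)):0\le t\le1\}$ and near $x^*(1)$, respectively.
\medskip

Let $\lambda^*$ solve $\dot\lambda^*=-\nabla_xH(x^*,u^*,\lambda^*)$ with
$\lambda^*(1)=\nabla C(x^*(1))$. Along $(x^*,u^*,\lambda^*)$, set
\[
A=\nabla_xf,\quad B=\nabla_uf,\quad g^*=\nabla_uH,\quad
Q=\nabla^2_{xx}H,\quad S=\nabla^2_{xu}H,\quad R=\nabla^2_{uu}H,
\]
and let $T=\nabla^2C(x^*(1))$. If $z_v$ solves $\dot z=Az+Bv$ with $z(0)=0$,
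define
\[
\C Q(v)=z_v(1)\tr Tz_v(1)+\int_0^1\bigl(z_v\tr Qz_v+2z_v\tr Sv\bigr)\,dt .
\]
For an integer $\nu\ge1$, a function $\xi$ on $[0,1]$ has \emph{order $\nu$}
if, for almost every $t$, there is a polynomial $\phi$ with
$\xi(s)=\phi(s)+O(|s-t|^\nu)$ as $s\to t$. It has \emph{order $\infty$} if it
is real analytic near almost every $t$. Thus piecewise $C^\nu$ functions have
order $\nu$, and piecewise analytic functions have order $\infty$, wherever
their breakpoints lie. By convention, $\theta^\infty=0$.

Our principal hypotheses are the following.
\begin{itemize}
\item[(A1)] There are $\alpha,r_0>0$ such that
$J(u)\ge J(u^*)+\alpha\|u-u^*\|_2^2$ for every $\C U$-valued control with
$\|u-u^*\|_\infty\le r_0$.
\item[(A2)] The set $\C U$ is subanalytic, and $(u^*,g^*)$ has order $\nu$
for some $1\le\nu\le\infty$.
\end{itemize}
Any finite union of sets described by finitely many analytic equations and
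inequalities on $\R^m$ is subanalytic. Polyhedra, balls, spheres,
semidefinite cones, and algebraic cusps are all allowed. There is no
constraint qualification and no strict complementarity condition. To cover
every closed convex set as well, we also consider the coercivity condition of
\cite{DH}.
\begin{itemize}
\item[(A3)] The set $\C U$ is convex, $-g^*(t)\in N_{\C U}(u^*(t))$ for all
$t$, and there is $\alpha_1>0$ such that
$\C Q(v)+\int_0^1v\tr Rv\,dt\ge\alpha_1\|v\|_2^2$ whenever $v$ is a
difference of two $\C U$-valued controls.
\end{itemize}
The hypotheses of \cite{HHMRW} imply (A3), and (A3) implies (A1) by
Lemma~\ref{pointwise}.

The scheme enters the analysis through its integration matrix. If
$s_j\in(t_{k-1},t_k]$, let $\ell_j$ be the Lagrange polynomial of degree
$N_k-1$ attached to $s_j$ on that interval, extended by zero. Define
\[
a_{ij}=\frac1{w_j}\int_0^{s_i}\ell_j(t)\,dt,\qquad
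b_{ij}=\begin{cases}a_{ij}-1,&j<i,\\ a_{ij},&j\ge i.\end{cases}
\]
Note that $a_{Mj}=1$. The Appendix proves the following with an absolute
constant $c$.
\begin{itemize}
\item[(P1)] $w_j\le c\theta$, and $s_j$ lies in the closure of the cell
$\Gamma_j=(\sum_{i<j}w_i,\sum_{i\le j}w_i]$.
\item[(P2)] $\sum_jw_jb_{ij}^2\le c\theta$ for each $i$, and
$\sum_iw_ib_{ij}^2\le c\theta$ for each $j$.
\end{itemize}

Write $X_j=x(s_j)$ and $\Lambda_j=\lambda(s_j)$, and let $X_j^*$, $U_j^*$,
$\Lambda_j^*$ be the values of $x^*$, $u^*$, $\lambda^*$ at $s_j$. The error
is measured at the same points as in \cite{HHMRW}:
\[
E=\max\Bigl\{\|X-X^*\|_\infty,\ \|U-U^*\|_\infty,\
\|\Lambda-\Lambda^*\|_\infty,\
\max_{0\le k\le K}|\lambda(t_k^+)-\lambda^*(t_k)|\Bigr\}.
\]
The \emph{residual} $\delta$ is the largest Euclidean norm among the vectors
\begin{equation}\label{res}
\left.\begin{array}{ll}
\rho^1_i=x^*(s_i)-x_0-\sum_jw_ja_{ij}\dot x^*(s_j),&1\le i\le M,\\[3pt]
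\rho^2_j=\lambda^*(s_j)-\lambda^*(1)+\sum_iw_ia_{ij}\dot\lambda^*(s_i),
&1\le j\le M,\\[3pt]
\rho^3_k=\lambda^*(t_k)-\lambda^*(1)+\sum_{s_i>t_k}w_i\dot\lambda^*(s_i),
&0\le k\le K.
\end{array}\right\}
\end{equation}

\begin{theorem}\label{main}
Assume either {\rm(A1)} and {\rm(A2)}, or else {\rm(A3)}; in the second case
put $\nu=\infty$. There are constants $\theta_0,c>0$, independent of the mesh
and the degrees, such that for $\theta\le\theta_0$ problem \eqref{D} has a
local minimizer, with a costate satisfying \eqref{dcostate}--\eqref{dmin},
for which
\begin{equation}\label{maineq}
c^{-1}\delta\le E\le c\,(\delta+\theta^\nu).
\end{equation}
\end{theorem}

To state explicit rates, fix a finite set of breakpoints in $(0,1)$, possibly
empty. Let $\C{PV}^\eta$ consist of the continuous functions whose
distributional derivative of order $\eta-1$ has bounded variation on each
resulting piece. This space contains $\C{PH}^\eta$, the continuous functions
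that are $H^\eta$ on each piece. The seminorm $|\cdot|_{\C{PH}^p}$ is the
$L^2$ norm of the piecewise $p$-th derivative.

\begin{corollary}\label{rates}
In the setting of Theorem~\ref{main}, let the breakpoints be mesh points.
\begin{itemize}
\item[\rm(a)] If $x^*,\lambda^*\in\C{PV}^\eta$ for an integer
$2\le\eta\le\nu+1$, and $N_k\ge\eta-1$ for all $k$, then
$E\le c_\eta\theta^{\eta-1}$, with $c_\eta$ independent of the mesh and the
degrees.
\item[\rm(b)] If $\nu=\infty$, $x^*,\lambda^*\in\C{PH}^\eta$ with $\eta\ge2$,
and the discretization is uniform with $N\ge2$, then
\[
E\le(ch/N)^{p-1}|x^*|_{\C{PH}^p}+(ch/N)^{q-1}|\lambda^*|_{\C{PH}^q},
\]
with $p,q$ as in \eqref{old} and $c$ independent of $h$, $N$, and $\eta$.
\item[\rm(c)] If $\nu=\infty$ and $x^*,\lambda^*$ are analytic on each closed
piece, then $E\le c\exp(-\gamma\min_kN_k)$ for some $\gamma>0$.
\item[\rm(d)] Let the discretization be uniform with $N$ fixed. If
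$\lambda^*$ is $C^N$ on some open interval and its $N$-th derivative is not
identically zero there, then $E\ge\gamma h^N$ for some $\gamma>0$ and all
small $h$.
\end{itemize}
\end{corollary}

For a smooth solution and fixed $N$, the bound \eqref{old} is $O(h^{N-1})$,
whereas (a) and (d) show that the exact order is $h^N$. For fixed $\eta$ and
growing $N$, the rate $N^{3/2-\eta}$ in \eqref{old} becomes $N^{1-\eta}$.
Since only $\theta$ must be small, a single interval may be used however large
$\nabla_xf$ is. The case (A3) answers the question of \cite{HLMRW} for the
Radau scheme. If $\dot u^*$ has bounded variation, then $(u^*,g^*)$ has order
two and (a) applies with $\eta=3$ and no breakpoints. In that case
$E=O(\theta^2)$ when all $N_k\ge2$, whether or not the mesh resolves the
changes in the active constraints.

The proof in \cite{HHMRW} inverts the linearized optimality system. Under
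(A1) that inverse need not be single-valued, so we compare objective values
instead, as in perturbation theory under a growth condition
\cite[Sect.~4.4]{BS}. The difficulty is that (A1) describes the problem at
almost every time, while \eqref{D} sees only finitely many times. Extending a
discrete control to a step function introduces an error of order $\theta$,
which is far larger than the error to be estimated. We overcome this by
stratifying $\C U\times\R^m$ so that the second-order geometry of $\C U$ is
continuous on each stratum. A perturbation at a collocation point can then
be carried to nearby times at negligible cost.

Section~\ref{setting} puts the discrete problem in integral form, and
Section~\ref{residual} estimates $\delta$. The discrete dynamics are solved
in Section~\ref{dynamics}, and both objectives are expanded in
Section~\ref{expansion}. Section~\ref{existence} constructs a discrete local
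minimizer. Section~\ref{transfer} contains the stratification argument and
completes the proofs. The examples in Section~\ref{examples} examine the
hypotheses.

\medskip\noindent{\bf Notation.}
The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $\Var$
is total variation. The polynomials of degree at most $d$ form $\C P_d$. An
array $Z=(Z_1,\dots,Z_M)$ is identified with the step function equal to $Z_j$
on $\Gamma_j$. Thus $\|Z\|_2^2=\sum_jw_j|Z_j|^2$ and
$\|Z\|_\infty=\max_j|Z_j|$, and $\C Q(Z)$ is defined when $Z_j\in\R^m$. The
letter $c$ denotes constants that may depend on the problem and on
$(x^*,u^*)$, but not on the mesh or the degrees.

\section{Abstract setting}\label{setting}
Multiply $f$ and $C$ by smooth cutoff functions that equal one near the
optimal trajectory. They are then defined everywhere, and they and their
first two derivatives are bounded and Lipschitz continuous. Condition (A1)
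persists after $r_0$ is decreased. Problem \eqref{D} evaluates $f$ and $C$
only at nodal values, and those of the minimizer constructed below lie within
$c\theta$ of the trajectory. It therefore suffices to treat the modified
data. For $\lambda,\lambda'$ in a bounded set, we now have
\begin{multline}\label{cross}
|H(x,u,\lambda)-H(x,u',\lambda)-H(x',u,\lambda')+H(x',u',\lambda')|\\
\le c\,(|x-x'|+|\lambda-\lambda'|)\,|u-u'|.
\end{multline}

The next proposition is the Runge--Kutta form of the scheme and its adjoint;
compare \cite{Hager00}. Abbreviate $Y_i=\nabla_xH(X_i,U_i,\Lambda_i)$.

\begin{proposition}\label{equiv}
The equality constraints of \eqref{D} are equivalent to
\begin{equation}\label{istate}
X_i=x_0+\sum_jw_ja_{ij}f(X_j,U_j),\qquad1\le i\le M,
\end{equation}
and \eqref{dcostate} is equivalent to
\begin{equation}\label{icostate}
\Lambda_j=\nabla C(X_M)+\sum_iw_ia_{ij}Y_i,\qquad1\le j\le M.
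\end{equation}
When these equations hold,
\begin{equation}\label{imesh}
\lambda(t_k^+)=\nabla C(X_M)+\sum_{s_i>t_k}w_iY_i,\qquad0\le k\le K.
\end{equation}
\end{proposition}

\begin{proof}
The collocation equations say that $\dot x=\sum_j\ell_jf(X_j,U_j)$.
Integration gives \eqref{istate}, and the same formula recovers $x$ from a
solution of \eqref{istate}.

Let $\phi$ be a continuous scalar function of degree at most $N_l$ on each
$I_l$. Multiply \eqref{dcostate} at $s_i$ by $w_i\phi(s_i)$ and sum over
$s_i>t_k$. The quadrature is exact for $\phi\dot\lambda$, so integration by
parts on each interval yields
\[
\phi(t_k)\lambda(t_k^+)+\int_{t_k}^1\dot\phi\,\lambda\,dt
=\phi(1)\nabla C(X_M)+\sum_{s_i>t_k}w_i\phi(s_i)Y_i .
\]
The choice $\phi=1$ gives \eqref{imesh}. The choice $k=0$ and
$\phi(t)=w_j^{-1}\int_0^t\ell_j$ gives \eqref{icostate}, because
$\int\ell_j\lambda=w_j\Lambda_j$. For the converse, regard the $Y_i$ and
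$\nabla C(X_M)$ as data. Then \eqref{dcostate} is a square linear system, and
any solution is given by \eqref{icostate}. Hence the system is nonsingular,
and \eqref{icostate} solves it.
\end{proof}

\begin{lemma}\label{identity}
Let $(X,U,\Lambda)$ satisfy \eqref{istate}--\eqref{icostate}, let $(X',U')$
satisfy \eqref{istate}, and put $Z=X'-X$. Then
\begin{align*}
C(X_M')-C(X_M)={}&\bigl[C(X_M')-C(X_M)-\nabla C(X_M)\tr Z_M\bigr]\\
&+\sum_jw_j\bigl[H(X_j',U_j',\Lambda_j)-H(X_j,U_j,\Lambda_j)-Y_j\tr Z_j\bigr].
\end{align*}
\end{lemma}

\begin{proof}
Set $F_j=f(X_j',U_j')-f(X_j,U_j)$, so that $Z_i=\sum_jw_ja_{ij}F_j$. Since
$a_{Mj}=1$, equation \eqref{icostate} gives
$\sum_jw_j\Lambda_j\tr F_j=\nabla C(X_M)\tr Z_M+\sum_iw_iY_i\tr Z_i$. This is
the stated identity.
\end{proof}

\section{Analysis of the residual}\label{residual}
We begin on $[-1,1]$, with $a_{ij}=\omega_j^{-1}\int_{-1}^{\tau_i}\ell_j$ for
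$1\le i,j\le N$. The following form of Jackson's theorem is used here and in
the Appendix.

\begin{lemma}\label{jackson}
If the scalar function $g$ has bounded variation on $[-1,1]$ and $l\ge0$,
there is $\phi\in\C P_l$ with $\inf g\le\phi\le\sup g$ on $[-1,1]$,
$\Var\phi\le\Var g$, and $\|g-\phi\|_1\le c\,(l+1)^{-1}\Var g$.
\end{lemma}

\begin{proof}
There is an even nonnegative trigonometric polynomial of degree at most $l$
with integral one and first absolute moment at most $c/(l+1)$ on
$[-\pi,\pi]$, namely a Jackson kernel \cite[Chap.~7]{DL}. Its convolution
with $g(\cos\vartheta)$ has the form $\phi(\cos\vartheta)$ with
$\phi\in\C P_l$. Averaging over translates preserves bounds and does not
increase variation. Translation by $\vartheta$ changes a periodic function
in $L^1$ by at most $|\vartheta|$ times its variation. Since
$|d\cos\vartheta|\le|d\vartheta|$, the last bound follows.
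\end{proof}

The residuals are built from the functionals
\begin{gather*}
\C R^0(g)=\sum_i\omega_ig(\tau_i)-\int_{-1}^1g,\qquad
\C R^1_i(g)=\sum_j\omega_ja_{ij}g(\tau_j)-\int_{-1}^{\tau_i}g,\\
\C R^2_j(g)=\sum_i\omega_ia_{ij}g(\tau_i)-\int_{\tau_j}^1g .
\end{gather*}
Let $(\C R,d)$ be one of the pairs $(\C R^0,2N-1)$, $(\C R_i^1,N)$,
$(\C R_j^2,N-1)$, with $d\ge1$. A third property of the scheme is proved in
the Appendix.
\begin{itemize}
\item[(P3)] $\C R$ vanishes on $\C P_{d-1}$, and $|\C R(g)|\le(c/N)\Var g$
for all continuous $g$.
\end{itemize}

\begin{lemma}\label{peano}
There is an absolute constant $c_0$ such that
$|\C R(g)|\le(c_0/N)^\sigma\Var g^{(\sigma-1)}$ whenever $1\le\sigma\le d$,
$g$ is continuous, and $g^{(\sigma-1)}$ has bounded variation.
\end{lemma}

\begin{proof}
By taking inner products with unit vectors, we may assume that $g$ is scalar.
Put $D_l(g)=\inf\{\Var(g-\phi):\phi\in\C P_l\}$. By (P3),
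$|\C R(g)|\le(c/N)D_{d-1}(g)$. If $l\ge1$ and $\dot g$ has bounded variation,
Lemma~\ref{jackson} gives
\[
D_l(g)=\inf_{\phi\in\C P_{l-1}}\|\dot g-\phi\|_1\le(c/l)\,D_{l-1}(\dot g).
\]
Apply this $\sigma-1$ times. If $\sigma>1$, the denominators
$d-1,\dots,d-\sigma+1$ have geometric mean at least
$((d-1)!)^{1/(d-1)}\ge d/e\ge N/(2e)$.
\end{proof}

Returning to $[0,1]$, define for $y\in C^1[0,1]$
\[
\beta_k(y,d)=\min_{1\le\sigma\le d}(c_0h_k/N_k)^\sigma\Var_{I_k}y^{(\sigma)}
\quad(d\ge1),\qquad\beta_k(y,0)=2h_k\|\dot y\|_\infty .
\]
The variation is taken to be infinite when the distributional derivative
$y^{(\sigma)}$ is not of bounded variation inside $I_k$.

\begin{lemma}\label{reslemma}
For any mesh and degrees,
\begin{equation}\label{resbound}
\delta\le\sum_k\bigl[\beta_k(x^*,2N_k-1)+\beta_k(\lambda^*,2N_k-1)\bigr]
+\max_k\bigl[\beta_k(x^*,N_k)+\beta_k(\lambda^*,N_k-1)\bigr].
\end{equation}
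Under the hypotheses on the discretization and on $\lambda^*$ in
Corollary~\ref{rates}{\rm(d)}, $\delta\ge\gamma h^N$ for some $\gamma>0$ and
all small $h$.
\end{lemma}

\begin{proof}
If $s_i$ and $s_j$ belong to different mesh intervals, then $a_{ij}=1$ for
$j<i$ and $a_{ij}=0$ for $j>i$. Let
$g_k(\tau)=h_k\dot y(t_{k-1}+h_k(1+\tau))$, where $y=x^*$ for $\rho^1$ and
$y=\lambda^*$ otherwise. Up to sign, each vector in \eqref{res} is a sum of
terms $\C R^0(g_k)$ over distinct intervals, together with one term
$\C R^1_i(g_k)$ in the case of $\rho^1$, or one term $\C R^2_j(g_k)$ in the
case of $\rho^2$. We have
$\Var g_k^{(\sigma-1)}=h_k^\sigma\Var_{I_k}y^{(\sigma)}$, and
$\C R_1^2(g)=2g(1)$ when $N=1$. Hence Lemma~\ref{peano} gives
\eqref{resbound}.

For the lower bound, identity \eqref{sym} in the Appendix shows that
$a_{iN}=P_{N-1}(\tau_i)$ on $[-1,1]$. Fix a compact interval of positive
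length on which $\lambda^{*(N)}$ is continuous and nonzero. For small $h$ it
contains some $I_k$. If $s_j=t_k$, then Taylor's theorem, exactness, and
orthogonality give
\[
\rho_j^2-\rho_k^3=\sum_i\omega_iP_{N-1}(\tau_i)g_k(\tau_i)
=\frac{h^N\lambda^{*(N)}(t_k)}{(N-1)!}
\int_{-1}^1\tau^{N-1}P_{N-1}(\tau)\,d\tau+o(h^N).
\]
The last integral is positive.
\end{proof}

\section{Invertibility of the discrete dynamics}\label{dynamics}
By (P2) and the Schwarz inequality, every array $Z$ satisfies
\begin{equation}\label{volterra}
\begin{aligned}
\sum_jw_j|a_{ij}||Z_j|&\le\sum_{j<i}w_j|Z_j|+c\sqrt\theta\,\|Z\|_2\le c\|Z\|_2,\\
\sum_jw_j|a_{ji}||Z_j|&\le\sum_{j>i}w_j|Z_j|+c\sqrt\theta\,\|Z\|_2\le c\|Z\|_2 .
\end{aligned}
\end{equation}
The integration matrix is thus nearly triangular. This takes the place of
the smallness condition on $h\nabla_xf$ in \cite{HHMRW}.

\begin{lemma}\label{gronwall}
Given $L\ge0$, the following holds for small $\theta$. If
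$|Z_i|\le\epsilon+L\sum_jw_j|a_{ij}||Z_j|$ for all $i$, then
$\|Z\|_\infty\le2e^L\epsilon$. The same is true with $a_{ji}$ in place of
$a_{ij}$.
\end{lemma}

\begin{proof}
Use \eqref{volterra} and the discrete Gronwall inequality, forward or
backward in $i$, to get
$\|Z\|_\infty\le e^L(\epsilon+cL\sqrt\theta\,\|Z\|_\infty)$. The claim
follows once $cLe^L\sqrt\theta\le1/2$.
\end{proof}

\begin{lemma}\label{solve}
For small $\theta$, each array $U$ determines a unique solution $(X,\Lambda)$
of \eqref{istate}--\eqref{icostate}, and $\|\Lambda\|_\infty\le c$. If $X'$ is
the state of $U'$, then
\begin{equation}\label{lip}
\|X'-X\|_\infty\le c\max_i\sum_jw_j|a_{ij}||U_j'-U_j|\le c\|U'-U\|_2 .
\end{equation}
Moreover, $\delta\le cE$ and
\begin{equation}\label{consistent}
\|X-X^*\|_\infty+\|\Lambda-\Lambda^*\|_\infty
+\max_k|\lambda(t_k^+)-\lambda^*(t_k)|\le c\,(\delta+\|U-U^*\|_2).
\end{equation}
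\end{lemma}

\begin{proof}
The right side of \eqref{istate} is a bounded continuous function of $X$, so
Brouwer's theorem provides a solution. Applying Lemma~\ref{gronwall} to a
difference of solutions gives \eqref{lip} and uniqueness. Equation
\eqref{icostate} is a square linear system for $\Lambda$. By the transposed
form of Lemma~\ref{gronwall}, it is nonsingular and its solution is bounded.

By \eqref{res}, the values of $(x^*,u^*,\lambda^*)$ satisfy \eqref{istate},
\eqref{icostate}, and \eqref{imesh} with $\rho^1$, $\rho^2$, and $\rho^3$
added to the right sides. Subtract the equations for $(X,U,\Lambda)$. By
Lipschitz continuity and \eqref{volterra}, every term other than the residual
is at most $cE$, so $\delta\le cE$. The same three differences give
\eqref{consistent}: apply Lemma~\ref{gronwall} to the first and then to the
second, and insert the results in the third.
\end{proof}

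From now on $\theta$ is small enough for Lemma~\ref{solve}. We write
$J_h(U)=C(X_M)$; by \eqref{lip}, this is a continuous function of $U$.

\section{Expansion of the objective}\label{expansion}
Define the increment of the Hamiltonian by
\[
\Delta(t,v)=H(x^*(t),u^*(t)+v,\lambda^*(t))-H(x^*(t),u^*(t),\lambda^*(t)).
\]
Uniformly in $t$,
\begin{equation}\label{Delta}
\Delta(t,v)=g^*(t)\tr v+\tfrac12v\tr R(t)v+O(|v|^3).
\end{equation}
The two objectives will be compared with
\[
\C G(v)=\int_0^1\Delta(t,v(t))\,dt+\tfrac12\C Q(v),\qquad
\C G_h(V)=\sum_jw_j\Delta(s_j,V_j)+\tfrac12\C Q(V).
\]
Since $\|z_v\|_\infty\le c\|v\|_1$, we have
\begin{equation}\label{Qcont}
|\C Q(v)-\C Q(v')|\le c\,\|v-v'\|_1(\|v\|_1+\|v'\|_1).
\end{equation}
We also use the following Taylor formula, valid for bounded $\lambda$, in
which the derivatives are evaluated at $(x,u,\lambda)$:
\begin{multline}\label{taylor}
H(x+z,u+v,\lambda)-H(x,u,\lambda)-\nabla_xH\tr z
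=H(x,u+v,\lambda)-H(x,u,\lambda)\\
+\tfrac12z\tr\nabla_{xx}^2H\,z+z\tr\nabla_{xu}^2H\,v
+O\bigl(|z|(|z|+|v|)^2\bigr).
\end{multline}

\begin{lemma}\label{cexp}
For every bounded measurable $v$,
$|J(u^*+v)-J(u^*)-\C G(v)|\le c\|v\|_2^3$.
\end{lemma}

\begin{proof}
Let $x^*+z$ be the state of $u^*+v$. Gronwall's inequality gives
$\|z\|_\infty\le c\|v\|_2$ and $\|z-z_v\|_\infty\le c\|v\|_2^2$. Integrating
the derivative of $(\lambda^*)\tr z$ shows that $\nabla C(x^*(1))\tr z(1)$ is
the integral of the left side of \eqref{taylor} along $(x^*,u^*,\lambda^*)$.
Expand $C$ to second order, apply \eqref{taylor}, and replace $z$ by $z_v$ in
the quadratic terms. Each step changes the result by $O(\|v\|_2^3)$.
\end{proof}

The next lemma uses the classical needle variation. For Lipschitz continuity
of optimal controls under convexity, see \cite{Hager79}.

\begin{lemma}\label{pointwise}
{\rm(A3)} implies {\rm(A1)}. Under {\rm(A1)},
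\begin{equation}\label{pgrowth}
\Delta(t,v)\ge\alpha|v|^2\quad\mbox{whenever }t\in[0,1],\
u^*(t)+v\in\C U,\ |v|<r_0 .
\end{equation}
In addition, $u^*$ is Lipschitz continuous and $\delta\le c\theta$.
\end{lemma}

\begin{proof}
Under (A3), $g^*(t)\tr v(t)\ge0$ when $u^*+v$ is $\C U$-valued. By
\eqref{Delta} and Lemma~\ref{cexp},
$J(u^*+v)-J(u^*)\ge(\alpha_1/2-c\|v\|_\infty)\|v\|_2^2$, which gives (A1).

Assume (A1), and let $t$ and $v$ be as in \eqref{pgrowth}. Replace $u^*$ by
the constant $u^*(t)+v$ on an interval of length $\epsilon$ containing $t$.
For small $\epsilon$, (A1) applies to this control. By Lemma~\ref{cexp} and
\eqref{Qcont}, it reads
$\epsilon\Delta(t,v)\ge\alpha\epsilon|v|^2+o(\epsilon)$. This proves
\eqref{pgrowth}.

If $|s-t|$ is small, uniform continuity of $u^*$, \eqref{pgrowth}, and
\eqref{cross} give
\begin{align*}
2\alpha|u^*(s)-u^*(t)|^2
&\le\Delta(t,u^*(s)-u^*(t))+\Delta(s,u^*(t)-u^*(s))\\
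&\le c\,|s-t|\,|u^*(s)-u^*(t)|.
\end{align*}
So $u^*$, $\dot x^*$, and $\dot\lambda^*$ are Lipschitz continuous. Taking
$\sigma=1$ in \eqref{resbound}, and noting that $h_k\le\theta$ when $N_k=1$,
we obtain $\delta\le c\theta$.
\end{proof}

In particular, $A$, $B$, $Q$, $S$, and $R$ are Lipschitz continuous under
(A1).

\begin{lemma}\label{dexp}
Under {\rm(A1)}, every array $V$ satisfies
\[
|J_h(U^*+V)-J_h(U^*)-\C G_h(V)|
\le c\,\bigl(\delta\|V\|_2+\sqrt\theta\,\|V\|_2^2+\|V\|_2^3\bigr).
\]
\end{lemma}

\begin{proof}
Let $\bar X$ and $\bar\Lambda$ be the discrete state and costate of $U^*$. By
\eqref{consistent}, they lie within $c\delta\le c\theta$ of $X^*$ and
$\Lambda^*$. Let $\bar X+Z$ be the state of $U^*+V$, and put
$F_j=f(\bar X_j+Z_j,U_j^*+V_j)-f(\bar X_j,U_j^*)$. By \eqref{lip},
$\|Z\|_\infty+\|F\|_2\le c\|V\|_2$. Since $Z_i=\sum_jw_ja_{ij}F_j$, properties
(P1) and (P2) and a Taylor expansion of $f$ yield
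\[
\Bigl|Z(t)-\int_0^tF\Bigr|\le c\sqrt\theta\,\|V\|_2,\qquad
\|F-AZ-BV\|_1\le c\,(\theta\|V\|_2+\|V\|_2^2).
\]
Gronwall's inequality then gives
\begin{equation}\label{Zz}
\|Z-z_V\|_\infty\le c\,(\sqrt\theta\,\|V\|_2+\|V\|_2^2).
\end{equation}

Apply Lemma~\ref{identity} at $(\bar X,U^*,\bar\Lambda)$. Expand its first
bracket to second order and the others by \eqref{taylor}; the remainders
total $O(\|V\|_2^3)$. By \eqref{cross},
\[
H(\bar X_j,U_j^*+V_j,\bar\Lambda_j)-H(\bar X_j,U_j^*,\bar\Lambda_j)
=\Delta(s_j,V_j)+O(\delta|V_j|).
\]
In the quadratic terms, replacing the Hessians by $T$ and by $Q(t)$, $S(t)$
for $t\in\Gamma_j$ costs $O(\theta\|V\|_2^2)$. Finally, use \eqref{Zz} to
replace $Z$ by $z_V$.
\end{proof}

\section{Existence of a discrete local minimizer}\label{existence}
Assume (A1), and let $0<r\le r_0/2$. Throughout this section, $U$ is any
minimizer of $J_h$ over the nonempty compact set
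\[
\C A_r=\{U:\ U_j\in\C U,\ |U_j-U_j^*|\le r,\ 1\le j\le M\},
\]
and $V=U-U^*$. Since $J_h(U)\le J_h(U^*)$, Lemma~\ref{dexp} gives
\begin{equation}\label{upper}
\C G_h(V)\le c\,\bigl(\delta\|V\|_2+\sqrt\theta\,\|V\|_2^2+\|V\|_2^3\bigr),
\end{equation}
with $c$ independent of $r$.

To pass from the $2$-norm to the sup-norm, we vary the control at a single
point. The result is an approximate minimum principle in the spirit of
\cite{MS}, with a defect that is quadratic in the variation.

\begin{lemma}\label{needle}
If $u\in\C U$ and $|u-U_j^*|\le r$, then
\begin{equation}\label{amp}
H(X_j,U_j,\Lambda_j)\le H(X_j,u,\Lambda_j)+c\theta|u-U_j|^2 .
\end{equation}
Consequently, $E\le c\,(\delta+\|V\|_2)$ for small $\theta$.
\end{lemma}

\begin{proof}
Replace $U_j$ by $u$, and let $Z$ be the change in the state. By (P1) and
(P2), $w_j|a_{ij}|\le c\sqrt{w_j\theta}$ for every $i$. Hence \eqref{lip}
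gives $\|Z\|_\infty\le c\sqrt{w_j\theta}\,|u-U_j|$. The objective does not
decrease, so Lemma~\ref{identity} yields
\[
0\le w_j\bigl[H(X_j,u,\Lambda_j)-H(X_j,U_j,\Lambda_j)\bigr]
+c\|Z\|_\infty^2+cw_j\|Z\|_\infty|u-U_j| .
\]
Division by $w_j$ proves \eqref{amp}. Now take $u=U_j^*$ and use
\eqref{pgrowth}, \eqref{cross}, and \eqref{consistent}:
\[
\alpha|V_j|^2\le\Delta(s_j,V_j)\le c\theta|V_j|^2+c\,(\delta+\|V\|_2)|V_j| .
\]
For small $\theta$ this bounds $\|V\|_\infty$, and \eqref{consistent} bounds
the rest of $E$.
\end{proof}

A crude estimate now shows that the constraint involving $r$ is inactive.

\begin{lemma}\label{crude}
There is $r>0$ such that $E\le c\theta$ for all small $\theta$. In
particular, $U$ gives a local minimizer of \eqref{D}, and
\eqref{dcostate}--\eqref{dmin} hold.
\end{lemma}

\begin{proof}
The step function $U$ is a $\C U$-valued control. Put $v=U-u^*$. By (P1) and
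Lemma~\ref{pointwise}, $\|v-V\|_\infty\le c\theta$, so
$\|v\|_\infty\le r_0$ for small $\theta$. For $t\in\Gamma_j$, two
applications of \eqref{cross} give
\[
\Delta(t,v(t))\le\Delta(s_j,V_j)+c\theta|V_j|
-\Delta(s_j,u^*(t)-U_j^*)+c\theta^2 .
\]
The subtracted term is nonnegative by \eqref{pgrowth}. Together with
\eqref{Qcont}, this yields $\C G(v)\le\C G_h(V)+c\theta(\|V\|_2+\theta)$.
Combining (A1), Lemma~\ref{cexp}, \eqref{upper}, and $\delta\le c\theta$, we
find
\[
\tfrac12\alpha\|V\|_2^2\le c\theta(\|V\|_2+\theta)
+c\,(\sqrt\theta+r)\|V\|_2^2,
\]
with $c$ independent of $r$. Fix $r$ with $cr\le\alpha/8$. Then
$\|V\|_2\le c\theta$ for small $\theta$, and $E\le c\theta$ by
Lemma~\ref{needle}.

Thus $\|V\|_\infty<r$ for small $\theta$. Since the control determines the
state, $U$ gives a local minimizer of \eqref{D}. Proposition~\ref{equiv}
supplies \eqref{dcostate}. Inequality \eqref{amp} holds for all $u\in\C U$
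near $U_j$, and expanding it in $u$ gives \eqref{dmin}.
\end{proof}

\section{Transfer of growth and proof of the main theorem}\label{transfer}
Assume (A1) and (A2) until the proof of Theorem~\ref{main}. Only points
within $r_0$ of the range of $u^*$ matter, so we intersect $\C U$ with a large
closed ball and take it to be compact.

Call a set or function \emph{definable} if it is definable in the o-minimal
structure $\R_{\rm an}$ of globally subanalytic sets \cite{vdD,vdDM}. Compact
subanalytic sets are definable. So is any set described from definable sets
by a first-order formula over the ordered field of reals. We need three
standard facts.
\begin{itemize}
\item[(O1)] A bounded definable function on $(0,1)$ has a limit at $0$
\cite[Chap.~3, Sect.~1]{vdD}.
\item[(O2)] Let $\psi:\C X\times\C Y\to\R$ be definable and locally bounded,
with $\psi(\xi,\cdot)$ continuous for each $\xi\in\C X$. Then $\C X$ has a
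finite partition into definable sets $\C M$ such that the restriction of
$\psi$ to each $\C M\times\C Y$ is continuous \cite[Chap.~6, Sect.~2]{vdD}.
\item[(O3)] Every definable set is a finite disjoint union of embedded real
analytic submanifolds \cite{vdDM}.
\end{itemize}
Tame geometry has been applied to quadratic growth in finite dimensions by
Drusvyatskiy and Ioffe \cite{DI}. Here it is used to compare different times.

For $\xi=(u,g)\in\C U\times\R^m$ and $\epsilon>0$, define
\[
\C S(\xi,\epsilon)=\{(v,\kappa)\in\R^m\times\R:\
u+\epsilon v\in\C U,\ g\tr v\le\epsilon\kappa\},
\]
and let $\psi(\xi,\epsilon,\zeta)$ be the distance from $\zeta\in\R^{m+1}$ to
$\C S(\xi,\epsilon)$. Up to a factor of two, $\C S$ is the epigraph of a
second-order difference quotient of the indicator function of $\C U$
\cite[Chap.~13]{RW}.

\begin{lemma}\label{strata}
The limit $\psi(\xi,0,\zeta):=\lim_{\epsilon\downarrow0}\psi(\xi,\epsilon,\zeta)$
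exists for all $\xi$ and $\zeta$. The set $\C U\times\R^m$ has a finite
partition into analytic submanifolds $\C M$ such that the restriction of
$\psi$ to each $\C M\times[0,\infty)\times\R^{m+1}$ is continuous.
\end{lemma}

\begin{proof}
The function $\psi$ is definable, and $0\le\psi\le|\zeta|$ because
$0\in\C S(\xi,\epsilon)$. By (O1) the limit exists, and the extended function
is definable and locally bounded. For $\epsilon>0$ and $\zeta=(v,\kappa)$,
\[
\psi(\xi,\epsilon,\zeta)^2=\min_{u'\in\C U}
\Bigl\{\Bigl|v-\frac{u'-u}\epsilon\Bigr|^2
+\max\Bigl(0,\frac{g\tr(u'-u)}{\epsilon^2}-\kappa\Bigr)^2\Bigr\},
\]
which is continuous in $\epsilon$ since $\C U$ is compact. Thus
$\psi(\xi,\cdot,\zeta)$ is continuous on $[0,\infty)$. As $\psi$ is Lipschitz
in $\zeta$ with constant one, $\psi(\xi,\cdot,\cdot)$ is jointly continuous.
Apply (O2) and then (O3).
\end{proof}

The curve $\xi^*=(u^*,g^*)$ may pass between these manifolds infinitely
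often. At almost every time, however, it has contact of order $\nu$ with the
manifold on which it lies. This allows a perturbation to be moved from one
time to another.

\begin{lemma}\label{move}
For almost every $t$, the following holds. Let $s^l\to t$ and
$0<\epsilon_l\to0$, with $|s^l-t|^\nu=o(\epsilon_l)$ if $\nu<\infty$. Suppose
that
\[
u^*(s^l)+v^l\in\C U,\qquad v^l=O(\epsilon_l),\qquad
\Delta(s^l,v^l)=O(\epsilon_l^2).
\]
Then there are vectors $\tilde v^l$ such that
\[
u^*(t)+\tilde v^l\in\C U,\qquad\tilde v^l-v^l=o(\epsilon_l),\qquad
\Delta(t,\tilde v^l)\le\Delta(s^l,v^l)+o(\epsilon_l^2).
\]
\end{lemma}

\begin{proof}
For each manifold $\C M$ in Lemma~\ref{strata}, the set
$\{t:\xi^*(t)\in\C M\}$ has at most countably many isolated points. Discard
these, along with the null set where the expansion or analyticity in (A2)
fails. Fix a remaining $t$, and let $\C M$ contain $\xi^*(t)$.

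We claim that there are points $\hat\xi^l=(\hat u^l,\hat g^l)\in\C M$ with
\begin{equation}\label{contact}
\hat\xi^l-\xi^*(s^l)=o(\epsilon_l).
\end{equation}
This is clear if $\C M$ is open. Otherwise, near $\xi^*(t)$, the manifold is
the zero set of an analytic submersion $\Phi$, and the distance to $\C M$ is
$O(|\Phi|)$. The zeros of $\Phi\circ\xi^*$ accumulate at $t$. If
$\nu=\infty$, this function is analytic near $t$ and therefore vanishes
there. If $\nu<\infty$, then $\Phi(\xi^*(s))=\phi(s-t)+O(|s-t|^\nu)$ for a
polynomial $\phi$ of degree less than $\nu$, and the accumulating zeros force
$\phi=0$. In either case \eqref{contact} follows.

Write $(u^l,g^l)=\xi^*(s^l)$ and
$\zeta^l=(v^l/\epsilon_l,\,(g^l)\tr v^l/\epsilon_l^2)$. By \eqref{Delta} and
the hypotheses, $\zeta^l$ is bounded. Since $\hat u^l\in\C U$, relations
\eqref{pgrowth} and \eqref{Delta} give
$(g^l)\tr(u^l-\hat u^l)\le c|u^l-\hat u^l|^2=o(\epsilon_l^2)$. The vector
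$\hat v^l=u^l+v^l-\hat u^l$ therefore satisfies
\[
\hat u^l+\hat v^l\in\C U,\qquad\hat v^l=v^l+o(\epsilon_l),\qquad
(\hat g^l)\tr\hat v^l=(g^l)\tr\hat v^l+o(\epsilon_l^2)
\le(g^l)\tr v^l+o(\epsilon_l^2).
\]
Hence $\psi(\hat\xi^l,\epsilon_l,\zeta^l)\to0$.

Along any subsequence with $\zeta^l\to\zeta$, Lemma~\ref{strata} shows that
$\psi(\hat\xi^l,\epsilon_l,\zeta^l)$ and $\psi(\xi^*(t),\epsilon_l,\zeta^l)$
have the same limit $\psi(\xi^*(t),0,\zeta)$. Consequently,
$\psi(\xi^*(t),\epsilon_l,\zeta^l)\to0$ along the whole sequence. By the
definition of $\C S$, there are $\tilde v^l=v^l+o(\epsilon_l)$ with
$u^*(t)+\tilde v^l\in\C U$ and
$g^*(t)\tr\tilde v^l\le(g^l)\tr v^l+o(\epsilon_l^2)$. The inequality for
$\Delta$ now follows from \eqref{Delta} and the continuity of $R$.
\end{proof}

\begin{proposition}\label{growth}
Consider a sequence of discretizations with parameters $\theta_l\to0$, and
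arrays $V^l$ such that $U^*+V^l$ is $\C U$-valued. Put
$\epsilon_l=\|V^l\|_2$, and suppose that
\[
0<\epsilon_l\to0,\qquad\|V^l\|_\infty=O(\epsilon_l),\qquad
\theta_l^\nu=o(\epsilon_l).
\]
Then $\liminf_l\C G_h(V^l)/\epsilon_l^2\ge\alpha$.
\end{proposition}

\begin{proof}
Pass to a subsequence that realizes the lower limit; we may assume that
$\C G_h(V^l)\le c\epsilon_l^2$. Let $D_l$ be the step function equal to
$\Delta(s_j,V_j^l)$ on $\Gamma_j$. For large $l$ we have $D_l\ge0$ by
\eqref{pgrowth}, and $\int_0^1D_l\le c\epsilon_l^2$ by \eqref{Qcont}.

Fix $\gamma>0$ and define
\[
\C F_l(t)=\{v:\ u^*(t)+v\in\C U,\ \Delta(t,v)\le D_l(t)+\gamma\epsilon_l^2\}.
\]
This set contains $0$, and $\C F_l$ has a closed graph over each cell. Hence
there is a measurable function $v_l$ such that $v_l(t)$ is a point of
$\C F_l(t)$ nearest to $V^l(t)$ \cite[Chap.~14]{RW}. In particular,
$|v_l(t)-V^l(t)|\le|V^l(t)|\le c\epsilon_l$.

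Given $L>0$, let $\Sigma_l=\{t:D_l(t)\le L\epsilon_l^2\}$. Its complement has
measure at most $c/L$. Take any $t>0$ for which Lemma~\ref{move} holds, and
let $s^l$ be the collocation point whose cell contains $t$. By (P1),
$|s^l-t|\le c\theta_l$. Apply Lemma~\ref{move} with $v^l=V^l(t)$ along the
indices for which $t\in\Sigma_l$, if there are infinitely many. The resulting
$\tilde v^l$ eventually lie in $\C F_l(t)$, so
$v_l(t)-V^l(t)=o(\epsilon_l)$ along those indices. By dominated convergence
on $\Sigma_l$ and the measure bound on its complement,
\[
\limsup_l\|v_l-V^l\|_2^2/\epsilon_l^2\le c/L .
\]
Since $L$ is arbitrary, $\|v_l-V^l\|_2=o(\epsilon_l)$.

For large $l$, (A1) applies to $u^*+v_l$. With Lemma~\ref{cexp} and
\eqref{Qcont}, it gives
\begin{align*}
\alpha\epsilon_l^2\le\C G(v_l)+o(\epsilon_l^2)
&\le\int_0^1D_l\,dt+\gamma\epsilon_l^2+\tfrac12\C Q(V^l)+o(\epsilon_l^2)\\
&=\C G_h(V^l)+\gamma\epsilon_l^2+o(\epsilon_l^2).
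\end{align*}
Divide by $\epsilon_l^2$, let $l\to\infty$, and then let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In both cases (A1) holds. Let $U=U^*+V$ minimize $J_h$ over $\C A_r$, with
$r$ from Lemma~\ref{crude}. For small $\theta$, this gives a local minimizer
of \eqref{D} satisfying \eqref{dcostate}--\eqref{dmin}. The lower bound in
\eqref{maineq} is contained in Lemma~\ref{solve}. By Lemma~\ref{needle}, it
remains to show that
\begin{equation}\label{goal}
\|V\|_2\le c\,(\delta+\theta^\nu)\quad\mbox{for small }\theta .
\end{equation}

Assume (A2), and suppose that \eqref{goal} fails. Then there are
discretizations with $\theta_l\to0$ and residuals $\delta_l$, and minimizers
$U^*+V^l$, such that $\epsilon_l:=\|V^l\|_2>l(\delta_l+\theta_l^\nu)$.
Lemma~\ref{crude} gives $\epsilon_l\to0$, and Lemma~\ref{needle} gives
$\|V^l\|_\infty=O(\epsilon_l)$. By Proposition~\ref{growth},
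$\liminf\C G_h(V^l)/\epsilon_l^2\ge\alpha$. By \eqref{upper}, however,
$\limsup\C G_h(V^l)/\epsilon_l^2\le0$. This is a contradiction.

Assume (A3) instead. The step function $V$ is a difference of two
$\C U$-valued controls, $g^*(s_j)\tr V_j\ge0$, and $\|V\|_\infty\le c\theta$.
From \eqref{Delta}, (P1), and the Lipschitz continuity of $R$, we get
\[
\C G_h(V)\ge\tfrac12\Bigl(\C Q(V)+\int_0^1V\tr RV\,dt\Bigr)-c\theta\|V\|_2^2
\ge(\alpha_1/2-c\theta)\|V\|_2^2 .
\]
Comparison with \eqref{upper} gives $\|V\|_2\le c\delta$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rates}]
We combine \eqref{maineq} with Lemma~\ref{reslemma}.

(a) Take $\sigma=\eta-1$ in \eqref{resbound}. This is allowed in every term
except $\beta_k(\lambda^*,N_k-1)$ with $N_k=\eta-1$. In that case,
boundedness of $\lambda^{*(\eta-1)}$ gives
$\beta_k(\lambda^*,\eta-2)\le c_\eta h_k^{\eta-1}$, and
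$h_k\le(\eta-1)\theta$. Also $\theta^\nu\le\theta^{\eta-1}$.

(b) Take $\sigma=p-1$ for $x^*$ and $\sigma=q-1$ for $\lambda^*$, and use
$\sum_k\Var_{I_k}y^{(\sigma)}\le|y|_{\C{PH}^{\sigma+1}}$. Since $p,q\ge2$,
the constant factors can be absorbed into $c^{p-1}$ and $c^{q-1}$.

(c) Cauchy's estimates give $\Var_{I_k}y^{(\sigma)}\le h_k(c_1\sigma)^\sigma$
for $y=x^*,\lambda^*$, all $\sigma\ge1$, and some $c_1$. With $N=\min_kN_k$,
it follows that $\delta\le c\,(c_0c_1\sigma/N)^\sigma$ for $1\le\sigma<N$.
Choose $\sigma=\lfloor\gamma N\rfloor$ with
$\gamma=\min\{1/2,1/(ec_0c_1)\}$. If this $\sigma$ is zero, use
$\delta\le c$.

(d) This follows from the two lower bounds.
\end{proof}

\begin{remark}
The inequalities $\delta\le cE$ and $\delta\ge\gamma h^N$ use none of
(A1)--(A3). A costate error of order $N+1$ is reported for Example~1 of
\cite{HHMRW}, whose costate is not a polynomial. If $N$ counts the
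collocation points per interval, this cannot be the asymptotic order of $E$.
\end{remark}

\section{Illustrations}\label{examples}
The first example satisfies (A1) and (A2) but not coercivity. The other two
show that neither hypothesis can be omitted. All three are analyzed exactly.

\subsection{Example 1}
Let $\dot x=Ax+u$ with $A$ constant, let $\C U$ be the closed unit ball, and
let $C$ be smooth and convex. Suppose that $\nabla C(x^*(1))\ne0$ at a
minimizer. Then $g^*=\lambda^*$ is analytic and never zero, and
$u^*=-\lambda^*/|\lambda^*|$. For every feasible control,
\[
J(u)-J(u^*)\ge\int_0^1(\lambda^*)\tr(u-u^*)\,dt
\ge\tfrac12\int_0^1|\lambda^*|\,|u-u^*|^2\,dt .
\]
Thus (A1) and (A2) hold with $\nu=\infty$. They continue to hold if the ball
is replaced by the unit sphere. Since $\nabla^2_{(x,u)}H=0$, condition (A3)
and the convexity hypothesis of \cite{HHMRW} both fail.
Corollary~\ref{rates} gives exponential convergence in the degree. On uniform
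meshes it gives the exact order $h^N$ when $(A\tr)^N\lambda^*(1)\ne0$.

\subsection{Example 2}
For a general convex set, (A1) does not imply any order greater than one, even
when the data and the solution are polynomials. Take a sequence of uniform
discretizations, the $l$-th having $M_l=1/(2\theta_l)$ collocation points,
and put $\epsilon_l=1/(20l^2M_l)$. Let $\C U\subset\R^3$ be the closed convex
hull of $\{u:u_3\ge u_1^2+u_2^2\}$ and all points $(s,\pm\epsilon_l,s^2)$,
where $l\ge1$ and $s$ is a collocation point of the $l$-th discretization.
With $u^*(t)=(t,0,t^2)$ and $L_t(u)=u_3-2tu_1+t^2$, consider
\[
J(u)=\int_0^1\bigl[L_t(u(t))+|u(t)-u^*(t)|^2\bigr]dt
-\frac32\Bigl(\int_0^1u_2\,dt\Bigr)^2 .
\]
This has the form \eqref{P} with $x_0=0$, $\dot x_1=1$, $\dot x_2=u_2$,
$\dot x_3=L_{x_1}(u)+|u-u^*(x_1)|^2$, and $C=x_3-\frac32x_2^2$. Here
$x^*=(t,0,0)$ and $\lambda^*=(0,0,1)$, so $\delta=0$ for every
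discretization. Moreover, $(u^*,g^*)$ is a polynomial and $R=2I$.

We first verify (A1). Let $\Sigma$ be the union of the intervals
$(s-\epsilon_l,s+\epsilon_l)$ over the pairs $(s,l)$ above. Its measure is at
most $\pi^2/60<1/6$. On $\C U$ we have $L_t\ge0$ for all $t$, and
$L_t(u)\ge u_2^2$ for $t\notin\Sigma$. Indeed, both inequalities define
closed convex sets, and they hold on the paraboloid and at the added points,
where $L_t=(s-t)^2$. Let $\varphi=1$ on $\Sigma$ and $\varphi=2$ elsewhere.
Then $\int_0^11/\varphi\le7/12$, and the Schwarz inequality gives
$\frac32(\int u_2)^2\le\frac78\int\varphi u_2^2$. It follows that
$J(u)\ge\frac18\|u-u^*\|_2^2$ for every feasible $u$, while $J(u^*)=0$.

For the $l$-th discretization, with $V=U-U^*$ and $\mu=\sum_jw_j(U_j)_2$,
\[
J_h(U)=\sum_jw_jL_{s_j}(U_j)+\|V\|_2^2-\tfrac32\mu^2 .
\]
Let $U$ be feasible with $|\mu|<\epsilon_l$; by symmetry, assume $\mu\ge0$.
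Move along the segment from $U$ to the feasible array with entries
$(s_j,\epsilon_l,s_j^2)$. The initial derivative of $J_h$ is
\[
-\sum_jw_jL_{s_j}(U_j)-\mu(\epsilon_l-\mu)-2(\|V\|_2^2-\mu^2).
\]
This is negative unless $V=0$. If $V=0$, the objective at a fraction $\sigma$
of the segment is $-\sigma^2\epsilon_l^2/2$. In neither case is $U$ a local
minimizer. Hence every local minimizer satisfies
\[
\|U-U^*\|_\infty\ge\epsilon_l=\theta_l/(10l^2).
\]
For $K=2^l$ with $N$ fixed, or $N=2^l$ with $K$ fixed, this is at least a
positive multiple of $\theta_l/\log^2\theta_l$. Among the requirements in
(A1) and (A2), only subanalyticity fails.

\subsection{Example 3}
Quadratic growth cannot be weakened to strict optimality. Fix $N$, put
$\phi(t)=t^{2N-1}-1/(2N)$, and take $\C U=\R$, $x_0=0$,
\[
\dot x=(1,\ u,\ u^2,\ \phi(x_1)),\qquad C=x_3-x_2^2+x_2^4+x_2x_4 .
\]
Since $\int_0^1\phi=0$, we have $J(u)=\|u-\mu\|_2^2+\mu^4$ with
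$\mu=\int_0^1u$. So $u^*=0$ is the unique global minimizer, and (A2) holds
with $\nu=\infty$. On a uniform mesh,
\[
J_h(U)=\|U-\mu\|_2^2+\mu^4+\kappa\mu,\qquad\mu=\sum_jw_jU_j,\qquad
\kappa=\tfrac12h^{2N-1}\C R^0(\tau^{2N-1}).
\]
The Radau rule is not exact in degree $2N-1$, so $\kappa\ne0$. The only local
minimizer is $U_j=-(\kappa/4)^{1/3}$ for all $j$. Its error has order
$h^{(2N-1)/3}$, although $\delta=O(h^N)$.

\section{Conclusions}
For a closed subanalytic control set, quadratic growth of the objective is
the only second-order condition needed for high-order convergence of Radau
$hp$ collocation. The error lies between multiples of $\delta$ and
$\delta+\theta^\nu$, uniformly over meshes and degrees with $\theta$ small.
It is equivalent to $\delta$ when $(u^*,g^*)$ is piecewise analytic. The same
equivalence holds for any closed convex set under coercivity, whereas
quadratic growth alone gives no order above one for such sets in general.
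Uniqueness of the discrete minimizer is not asserted, and the constant in the
subanalytic case is not explicit. Terminal constraints and state constraints
are outside the scope of the analysis.

\section{Appendix: Proof of (P1)--(P3)}
We work on $[-1,1]$ and write $\|g\|_\omega^2=\sum_i\omega_ig(\tau_i)^2$. By
exactness, $\|g\|_\omega=\|g\|_2$ on $\C P_{N-1}$. Weights scale by $h_k$,
and $b_{ij}=0$ for points in different mesh intervals. It is therefore enough
to prove (P1) and (P2) on $[-1,1]$ with $1/N$ in place of $\theta$.

\medskip\noindent\emph{Proof of\/ {\rm(P1)}.}
The bound $\omega_i\le c/N$ follows from $\omega_N=2/N^2$ and
$\omega_i\le cN^{-1}(1-\tau_i^2)^{1/2}$ for $i<N$; see \cite[Sect.~1]{HHMRW}
and \cite[Thm.~8.9.1]{Szego}. The other assertion is the
Chebyshev--Markov--Stieltjes inequality
\[
\sum_{j<i}\omega_j\le1+\tau_i\le\sum_{j\le i}\omega_j .
\]
Its classical proof \cite[Sect.~3.41]{Szego} needs exactness only in degree
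$2N-2$. Namely, take the polynomial in $\C P_{2N-2}$ that equals one at
$\tau_1,\dots,\tau_i$, vanishes at the other nodes, and has zero derivative
at every node except $\tau_i$. By Rolle's theorem it majorizes the
characteristic function of $[-1,\tau_i]$, and integration gives the right
inequality. The left one is obtained in the same way from $[\tau_i,1]$.
\qed

\medskip
Comparing $\omega_ig(\tau_i)$ with the integral of $g$ over the $i$-th cell,
we deduce from (P1) that every $g$ of bounded variation satisfies
\begin{equation}\label{quad}
|\C R^0(g)|\le(c/N)\Var g .
\end{equation}
When $N=1$, we have $a_{11}=1$ and $\C R_1^1=\C R^0$, so (P2) and (P3) hold.
Let $N\ge2$. Denote by $\chi_s$ the characteristic function of $[-1,s]$, and
let $\phi_s\in\C P_{N-2}$ be its approximation from Lemma~\ref{jackson}. The
function $|\chi_s-\phi_s|$ is at most one and has variation at most two. By
Lemma~\ref{jackson} and \eqref{quad},
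\begin{equation}\label{step}
\|\chi_s-\phi_s\|_2^2+\|\chi_s-\phi_s\|_\omega^2\le c/N .
\end{equation}

Let $\Pi$ be the $L^2$ projection onto $\C P_{N-1}$. By exactness,
\[
a_{ij}=\frac1{\omega_j}\int_{-1}^1(\Pi\chi_{\tau_i})\,\ell_j
=(\Pi\chi_{\tau_i})(\tau_j)
=\frac{1+\tau_i}2+\frac12\sum_{l=1}^{N-1}P_l(\tau_j)
\bigl[P_{l+1}(\tau_i)-P_{l-1}(\tau_i)\bigr].
\]
When $a_{ji}$ is added, the sum telescopes. Since $P_N=P_{N-1}$ at the nodes,
\begin{equation}\label{sym}
a_{ij}+a_{ji}=1+P_{N-1}(\tau_i)P_{N-1}(\tau_j).
\end{equation}
This is the known rank-one form of the algebraic stability matrix of the
Radau IIA method; compare \cite[Chap.~IV]{HW}. Recall also that
$|P_{N-1}|\le1$ on $[-1,1]$ and $\|P_{N-1}\|_\omega^2=2/(2N-1)$.

\medskip\noindent\emph{Proof of\/ {\rm(P2)}.}
Put $\tilde b_{ij}=a_{ij}-\chi_{\tau_i}(\tau_j)$. With $s=\tau_i$, estimate
\eqref{step} gives
\[
\Bigl(\sum_j\omega_j\tilde b_{ij}^2\Bigr)^{1/2}=\|\Pi\chi_s-\chi_s\|_\omega
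\le\|\Pi(\chi_s-\phi_s)\|_2+\|\phi_s-\chi_s\|_\omega\le cN^{-1/2}.
\]
The entries $b_{ij}$ and $\tilde b_{ij}$ differ only for $j=i$, where they
differ by one. As $\omega_i\le c/N$, the first bound in (P2) follows. By
\eqref{sym}, $b_{ij}=-\tilde b_{ji}+P_{N-1}(\tau_i)P_{N-1}(\tau_j)$, which
gives the second.
\qed

\medskip\noindent\emph{Proof of\/ {\rm(P3)}.}
For $\C R^0$, use exactness and \eqref{quad}. If $g^I\in\C P_{N-1}$
interpolates $g$ at the nodes, then
$\C R_i^1(g)=\int\chi_{\tau_i}(g^I-g)$, which vanishes on $\C P_{N-1}$. By
\eqref{sym},
\begin{equation}\label{R2}
\C R_j^2(g)=\C R^0(g)-\C R_j^1(g)
+P_{N-1}(\tau_j)\sum_i\omega_iP_{N-1}(\tau_i)g(\tau_i),
\end{equation}
which vanishes on $\C P_{N-2}$. A continuous $g$ of bounded variation can be
written $g(\tau)=g(1)-\int\chi_s(\tau)\,dg(s)$. It is therefore enough to
show that $|\C R(\chi_s)|\le c/N$ for all $s$.

By \eqref{step},
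$\|\chi_s^I-\chi_s\|_2\le\|\chi_s-\phi_s\|_\omega+\|\phi_s-\chi_s\|_2\le cN^{-1/2}$.
The quadrature is exact for $\phi_{\tau_i}\chi_s^I$, so
\[
\C R_i^1(\chi_s)=\int_{-1}^1(\chi_{\tau_i}-\phi_{\tau_i})(\chi_s^I-\chi_s)
+\C R^0(\phi_{\tau_i}\chi_s).
\]
The first term is $O(1/N)$ by the Schwarz inequality. The second is $O(1/N)$
by \eqref{quad}, since $\Var(\phi_{\tau_i}\chi_s)\le2$. Finally, for
$g=\chi_s$ the sum in \eqref{R2} is unchanged when $\phi_s\in\C P_{N-2}$ is
subtracted from $g$. Its absolute value is thus at most
$\|P_{N-1}\|_\omega\|\chi_s-\phi_s\|_\omega\le c/N$.
\qed

\end{document}
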